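# Confining the Domino Effect in Anonymous Survey Rating Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Wang, Li and Pei introduced $(k,\epsilon)$-anonymity for survey rating data and identified an obstacle to achieving it: a change to one record can force changes to many others. We measure this *domino effect* by the expected number of other published records that change when one participant joins or leaves. We show that it can be confined while the distortion stays provably small.

Consider $n$ records on $d$ issues with ratings up to $r$. Let $K\ge k$ and $\mu=K/(K-k+1)$. We give a polynomial-time randomized scheme whose output is always $(k,80\epsilon)$-anonymous. Its expected distortion is $O(\mu)$ times that of the best $(K,\epsilon)$-anonymous modification, and its domino effect is $O(\mu\log k\log n\log(rd))$. For $K=2k$, this is a constant factor with polylogarithmically many changes. The largest distortion of any record is within a constant factor of that benchmark even for $K=k$.

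Relaxing both parameters is necessary for such bounds. With tolerance below $2\epsilon$, any fixed approximation ratio forces $\Omega(nk/K^2)$ changes on some tables with $O(\epsilon n\log n)$ issues. With any tolerance below $r$ and $K\le 2k$, it forces $\Omega(\mu)$ changes. For $\epsilon=0$ the scheme gives ordinary $k$-anonymity and extends to every metric space, with the aspect ratio in place of $rd$.

**Keywords** $(k,\epsilon)$-anonymity · survey rating data · domino effect · sensitivity

## 1 Introduction

Removing names from a data set does not protect the people in it. The $k$-anonymity principle [20] asks that each published record be indistinguishable from $k-1$ others. Rating data make this hard, because a few approximate ratings can identify a person, as the attack on the Netflix data showed [17].

Sun, Wang, Li and Pei [18] proposed $(k,\epsilon)$-anonymity for such data. Each record must have $k-1$ others that differ from it by at most $\epsilon$ on every non-sensitive issue. They named two difficulties in minimizing the distortion. One is computational hardness. The other is the domino effect, in which one change disturbs other records, whose repair disturbs still more. They gave a heuristic based on cliques and left approximation guarantees as future work.

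### 1.1 Motivation

Table 1 is $(2,1)$-anonymous, but only because of $t_4$. If that participant withdraws, every remaining record is isolated. With more issues, a single record can support arbitrarily many others in this way.

| ID | issue 1 | issue 2 | issue 3 |
|---|---|---|---|
| $t_1$ | 3 | 1 | 1 |
| $t_2$ | 1 | 3 | 1 |
| $t_3$ | 1 | 1 | 3 |
| $t_4$ | 2 | 2 | 2 |

**Table 1** Every record depends on $t_4$.

A publisher can avoid all dominoes by releasing the same fixed vector for everybody, but the release is then useless. Alternatively, the publisher can optimize again after each withdrawal, but may then have to rewrite most of the release. This raises two questions.

*Is the domino effect a weakness of particular methods, or does low distortion force it?*

*Under what relaxation can low distortion and a small domino effect be guaranteed together?*

### 1.2 Contributions

We compare the output with the best $(K,\epsilon)$-anonymous modification, where $K\ge k$, and write $\mu=K/(K-k+1)$. The *domino number* of a scheme is the expected number of other published records that change when one record is inserted or deleted. It is taken over the worst table and the worst record.

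Firstly, we show that the effect is inherent in the model. In sufficiently high dimension, every scheme with a fixed approximation ratio and tolerance below $2\epsilon$ has domino number $\Omega(nk/K^2)$, whatever its running time (Theorem 1). With any tolerance below $r$, the domino number is $\Omega(\mu)$ when $K\le 2k$, and at least $k-1$ for deterministic schemes (Theorem 2).

Secondly, and mainly, we show that constant slack removes the linear dependence on $n$. Our scheme partitions the published records into groups of at least $k$ pairwise $80\epsilon$-proximate records (Theorem 3). Its domino number is $O(\mu\log k\log n\log(rd))$ (Theorem 4). For $K\le2k$ and $80\epsilon<r$, this is optimal up to the logarithmic factors. Table 2 shows the two main settings.

| benchmark | expected total distortion | largest distortion | domino number | lower bound |
|---|---|---|---|---|
| $K=2k$ | $O(1)\times$ optimum | $O(1)\times$ optimum | $\tilde O(1)$ | $\Omega(1)$ |
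| $K=k$ | $O(k)\times$ optimum | $O(1)\times$ optimum | $\tilde O(k)$ | $\Omega(k)$ |

**Table 2** Guarantees at tolerance $80\epsilon<r$. The notation $\tilde O$ hides $\log k\log n\log(rd)$.

The release depends only on the current table and a random seed. After a withdrawal, it is therefore exactly what it would have been had the participant never taken part.

The constant 80 is not optimized. The guarantee is informative when $80\epsilon<r$, that is, for $\epsilon=0$ on any scale and for positive $\epsilon$ on fine scales.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the lower bounds and develops the scheme. Section 5 bounds its domino number, and Section 6 concludes.

## 2 Related Work

For $\epsilon=0$, the problem is clustering with a minimum cluster size. Aggarwal et al. [1] gave a constant-factor approximation for the largest radius. For the sum of distances, Karger and Minkoff [15] and Guha et al. [13] obtained constant factors by relaxing the cluster size, and Svitkina [19] removed that relaxation. The sum of squared distances is the objective of microaggregation [9]. These works treat a single table and do not bound the effect of changing it.

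Byun et al. [5] and Xiao and Tao [22] study inferences across successive releases, which is a different question from ours. Epasto et al. [10] give parallel algorithms for minimum-size clustering, and a dynamic data structure for low doubling dimension. Like them, we use nearest-neighbour radii and independent sets. We need no assumption on doubling dimension.

Consistent clustering limits changes to centres or assignments over a sequence of updates [16,7,14]. Those algorithms may depend on the history of updates, and they impose no minimum cluster size. Our measure is a worst-case version of the sensitivity of Varma and Yoshida [21]. Yoshida and Ito [23] study its average version for Euclidean clustering. To our knowledge, no earlier anonymisation method combines a distortion guarantee with polylogarithmic worst-case sensitivity, even for $\epsilon=0$.

We use three known ideas. The greedy degree truncation of Section 4.3 comes from work of Day, Li and Lyu [8] on node differential privacy. The clustering of Section 4.4 is the Pivot algorithm of Ailon, Charikar and Newman [2]. Its stability rests on that of random greedy independent sets [6,11]. In particular, Behnezhad et al. [3] proved a logarithmic bound for edge updates, and Lemma 4(b) is the corresponding statement for vertices. Background on stable projections of graphs appears in [4], and on $k$-anonymisation in [12].

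Two further steps are needed. One makes neighbourhood radii stable despite records such as $t_4$. The other enforces the minimum group size without paying $k$ changes for every small cluster.

## 3 $(k,\epsilon)$-anonymity and the domino number

A *table* $T$ is a finite set of records. Each record has a distinct identifier from an ordered set and a vector in $(\{1,\dots,r\}\cup\{null\})^d$. Sensitive issues are never modified, so we omit them.

Following [18], the dissimilarity $Dis(u,v)$ is $|u-v|$ for two ratings, $0$ for two nulls, and $r$ otherwise. Since it is an integer, we take $\epsilon$ to be a nonnegative integer. Throughout, $K\ge k\ge2$, and logarithms in asymptotic bounds are at least 1.

**Definition 1 ($(k,\epsilon)$-anonymity)** Two records are *$\epsilon$-proximate* if their dissimilarity is at most $\epsilon$ on every issue. A table is *$(k,\epsilon)$-anonymous* if each record is $\epsilon$-proximate to at least $k$ records, itself included.

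**Definition 2 (Distortion)** A *modification* replaces each vector $x$ by a vector $x^*$. The distortion of $x$ is $\sum_i Dis(x_i,x_i^*)$. For $|T|\ge K$ and $1\le p<\infty$, let $\mathrm{OPT}_p$ be the least sum of $p$-th powers of the distortions over all $(K,\epsilon)$-anonymous modifications. Let $\mathrm{OPT}_\infty$ be the least possible largest distortion.

The formulation in [18] also preserves all existing proximities. We require this of neither the output nor the benchmark. Omitting it can only lower the benchmark.

**Definition 3 (Domino number)** A *scheme* maps a random seed and a table with at least $k$ records to a modification of that table. For $z\in T$ and $|T|>k$, run the scheme on $T$ and on $T-z$ with the same seed. Count the records of $T-z$ whose published vectors differ. The *domino number* $\mathcal D(n)$ is the supremum of the expected count over all such $T$ and $z$ with $|T|\le n$.

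By the triangle inequality, a sequence of $m$ insertions and deletions, chosen independently of the seed, causes at most $m\mathcal D(n)$ such changes in expectation.

## 4 Anonymizing rating data with few dominoes

We first define the cost of making two records proximate and establish what no scheme can achieve. We then give each record a radius, cluster the records, and modify the data.

### 4.1 Preliminaries

For an integer $a\ge0$, define

$$g_a(u,v)=\begin{cases}0&\text{if }Dis(u,v)\le a,\\ |u-v|-a&\text{if }u,v\text{ are ratings and }|u-v|>a,\\ r&\text{otherwise,}\end{cases}\qquad \delta_a(x,y)=\sum_{i=1}^d g_a(x_i,y_i).$$

The function $\delta_a$ is symmetric, nonincreasing in $a$, and at most $\Delta=rd$. It vanishes exactly on $a$-proximate pairs, and $\delta_0$ is the distortion.

A record $x$ can be made $a$-proximate to $y$ with distortion $\delta_a(x,y)$. On each offending issue, move its rating towards $y_i$, or copy $y_i$ if a null is involved. We call the result the *$a$-projection of $x$ towards $y$*.

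**Proposition 1** *For all vectors $x,y,w$ and integers $a,b\ge0$,*

$$\delta_{a+b}(x,w)\le\delta_a(x,y)+\delta_b(y,w).\tag{1}$$

*Proof* Consider one issue. If $a+b\ge r$, the left side is zero. Otherwise $a,b<r$, and a null paired with a rating on the right contributes $r$, which suffices. In the remaining cases the three entries are all null or all ratings, and the ordinary triangle inequality applies. ∎

### 4.2 Lower bounds

**Theorem 1** *Let $\epsilon\ge1$, $r\ge2\epsilon+1$, $c\ge1$, $m\ge2$ and $n=(m+1)K$. There is $d=O(c\epsilon n\log n)$ with the following property. If a scheme for $d$ issues always outputs a $(k,2\epsilon-1)$-anonymous table, and has expected total distortion at most $c\cdot\mathrm{OPT}_1$ whenever $|T|\ge K$, then*

$$\mathcal D(n)\ge\frac{m(k-1)}{2K}=\Omega\!\left(\frac{nk}{K^2}\right).$$

*Proof* Call the ratings $1$, $\epsilon+1$ and $2\epsilon+1$ low, middle and high. Put $M=\lfloor2c\epsilon mK\rfloor+1$.

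The table $T_0$ consists of $m$ blocks of $K$ records. The first $M\lceil\log_2m\rceil$ issues contain $M$ copies of the binary index of the block, written in low and high ratings. There are $K$ further issues. The $i$-th record of a block is high on the $i$-th of these and low on the others.

Lowering that one high rating to middle in every record makes each block pairwise $\epsilon$-proximate. Hence $\mathrm{OPT}_1\le\epsilon mK$. By Markov's inequality, the scheme has distortion below $M$ on $T_0$ with probability at least $1/2$.

Suppose this happens. Records in different blocks have $\delta_{2\epsilon-1}\ge M$, so by (1) their published vectors are not $(2\epsilon-1)$-proximate. Neither are two unmodified records of the same block. Thus an unmodified record needs $k-1$ modified records in its block. Every block therefore contains at least $k-1$ modified records.

Let $T_1$ be $T_0$ together with $K$ all-middle records. This table is $(K,\epsilon)$-anonymous, so the scheme leaves it unchanged almost surely. The $K$ deletions leading from $T_1$ to $T_0$ therefore cause at least $m(k-1)/2$ changes in expectation. ∎

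**Theorem 2** *Let $\epsilon'<r$. Suppose a scheme always outputs a $(k,\epsilon')$-anonymous table and almost surely leaves each $(K,0)$-anonymous table unchanged. Then*

$$\mathcal D(2K)\ge\frac{k-1}{2(K-k+1)}.$$

*If the scheme is deterministic, then $\mathcal D(2K)\ge k-1$.*

Every finite approximation ratio, for any $p$, implies the second hypothesis. For $K\le2k$, the displayed bound is at least $\mu/8$.

*Proof* Take $K$ all-null records and $K$ records with every rating equal to 1. This table is left unchanged. Delete $K-k+1$ records of each kind.

A null and a rating are not $\epsilon'$-proximate, and only $2k-2$ records remain. So the first issue is published as null for all of them or for none. In either case, $k-1$ records have changed during $2(K-k+1)$ deletions.

For the deterministic bound, start with the $K$ rated records and insert the $K$ null records one at a time. The number of published nulls on the first issue goes from $0$ to $K$ and never lies strictly between $0$ and $k$. Some insertion therefore changes at least $k-1$ old records. ∎

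### 4.3 Stable radii

The natural radius of a record is the distance to its $k$-th nearest neighbour. Table 1 shows that one deletion can change all these radii. However, records that depend on a common neighbour are close to one another at twice the tolerance. We use this to replace neighbour counts by stable counts.

Let $\Lambda$ be the least power of two that is at least $\Delta$. The *levels* are $0,1,2,4,\dots,\Lambda$.

At level $\lambda$, scan the pairs of distinct records in lexicographic order of identifiers. Keep $\{x,y\}$ if $\delta_{4\epsilon}(x,y)\le2\lambda$ and both records belong to fewer than $K-1$ pairs kept so far at this level. Let $\deg_\lambda(x)$ be the final number of kept pairs containing $x$. Define

$$n_\lambda(x)=|\{y\in T:\delta_{2\epsilon}(x,y)\le\lambda\}|,\qquad s_\lambda(x)=\max\{1+\deg_\lambda(x),\ \min(K,n_\lambda(x))\}.$$

Then

$$\min(K,n_\lambda(x))\le s_\lambda(x)\le|\{y\in T:\delta_{4\epsilon}(x,y)\le2\lambda\}|.\tag{2}$$

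**Lemma 1** *Let primes denote quantities computed on $T-z$. At every level, $\sum_{x\ne z}|s_\lambda(x)-s'_\lambda(x)|\le2(K-1)$.*

*Proof* Run the two scans together, and follow the sum $\sum_{x\ne z}|\deg(x)-\deg'(x)|$ of differences of current degrees. The kept pairs containing $z$ increase it by at most $K-1$ in total.

Suppose another pair is kept in just one scan. One of its endpoints has degree $K-1$ in the other scan, so its term decreases by one. The term of the second endpoint increases by at most one. Hence the final sum is at most $K-1$.

We have $|s_\lambda(x)-s'_\lambda(x)|\le|\deg_\lambda(x)-\deg'_\lambda(x)|$ whenever $n_\lambda(x)=n'_\lambda(x)$. The same holds whenever $\deg'_\lambda(x)=K-1$, since then $s'_\lambda(x)=K$.

Every other record contributes at most one extra unit. Such a record has $\delta_{2\epsilon}(x,z)\le\lambda$ and $\deg'_\lambda(x)<K-1$. By (1), any two of them satisfy $\delta_{4\epsilon}\le2\lambda$, so their pair was kept in the scan of $T-z$. Their degrees are at most $K-2$, so there are at most $K-1$ of them. ∎

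Let $h=\lceil(K-k+1)/2\rceil$, and choose $\theta$ uniformly from $\{k,\dots,k+h-1\}$. Define the *radius* $\rho(x)=2\lambda$, where $\lambda$ is the least level with $s_\lambda(x)\ge\theta$. If there is no such level, put $\rho(x)=2\Lambda$. The *ball* of $x$ is

$$B(x)=\{y\in T:\delta_{4\epsilon}(x,y)\le\rho(x)\}.$$

By (2), every ball contains at least $k$ records.

**Lemma 2** *Deleting one record changes $O(\mu\log\Delta)$ radii in expectation.*

*Proof* The radius of $x$ changes only if, at some level, exactly one of $s_\lambda(x)$ and $s'_\lambda(x)$ is at least $\theta$. At a given level this has probability at most $|s_\lambda(x)-s'_\lambda(x)|/h$. By Lemma 1, each level contributes at most $2K/h\le4\mu$. ∎

The next lemma compares the radii with the distortions of any feasible modification.

**Lemma 3** *Let $m(x)$ be the distortion of $x$ in a $(K,\epsilon)$-anonymous modification of $T$. For every choice of $\theta$ and every real $t\ge0$,*

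$$|\{x:\rho(x)>8t\}|\le2\mu\,|\{x:m(x)>t\}|.$$

*Proof* Let $f(x)$ be the $\theta$-th smallest of the values $\delta_{2\epsilon}(x,y)$, $y\in T$. There is a level in $[f(x),2f(x)]$, so (2) gives $\rho(x)\le4f(x)$.

Call two records *partners* if their modified vectors are $\epsilon$-proximate. Each record is its own partner. By (1), two records $x,y$ with a common partner satisfy $\delta_{2\epsilon}(x,y)\le m(x)+m(y)$.

Call $x$ *heavy* if $m(x)>t$. Call it *bad* if it is not heavy and $f(x)>2t$. A bad record has at most $\theta-1$ partners that are not heavy, and hence at least $K-\theta+1$ heavy partners.

Conversely, the bad partners of one record satisfy $\delta_{2\epsilon}\le2t$ pairwise, so there are at most $\theta-1$ of them. Double counting gives

$$(K-\theta+1)\,\#\text{bad}\le(\theta-1)\,\#\text{heavy}.$$

Every record with $\rho(x)>8t$ is bad or heavy. The number of these is at most $\#\text{heavy}\cdot K/(K-\theta+1)\le2\mu\,\#\text{heavy}$. ∎

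### 4.4 Graphical representation

The *conflict graph* $H$ joins distinct records $x,y$ when

$$\delta_{16\epsilon}(x,y)\le2\rho(x)+2\rho(y).$$

Scan the records in a uniformly random order $\pi$. If the current record $v$ is not yet clustered, it becomes a *pivot*. Its cluster $C(v)$ consists of itself and its unclustered neighbours. Write $v(x)$ for the pivot of the cluster containing $x$, and set $C(v)=\emptyset$ if $v$ is not a pivot.

The *region* of a pivot is

$$E(v)=\{y\in T:\delta_{8\epsilon}(v,y)\le2\rho(v)\}\supseteq B(v).$$

Pivots are pairwise non-adjacent, so by (1) their regions are disjoint.

We need one external result. A *dependency path* is a path $v_0,v_1,\dots,v_{2j}$, increasing in $\pi$, whose even-indexed vertices are pivots and which satisfies $v_{2i+1}\in C(v_{2i})$ for all $i<j$. Fischer and Noever [11] prove that, in any $n$-vertex graph, all dependency paths have length $O(\log n)$ with probability at least $1-1/n$.

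**Lemma 4** *In any graph with at most $n$ vertices:*

*(a) $\mathbb E|C(v)|=1$ for every vertex $v$.*

*(b) Deleting a vertex $z$, while keeping the order of the others, changes the pivot of $O(\log n)$ vertices in expectation.*

*Proof* (a) For adjacent $x$ and $v$, the event $x\in C(v)$ says that $v$ is scanned while both are unclustered. Exchanging their positions is a bijection onto the event $v\in C(x)$. Hence $\mathbb E|C(v)|=\sum_x\Pr[v\in C(x)]=1$.

(b) Perform the runs with and without $z$ together, revealing the order one vertex at a time. Call a vertex *free* if it is unclustered in both runs, and *split* if it is unclustered in exactly one. Initially only $z$ is split.

A free vertex becomes split exactly when a split neighbour is scanned. Call that neighbour its parent. A vertex that never becomes split has the same pivot in both runs. It therefore suffices to count the descendants of $z$.

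Consider a step at which $N$ vertices are unscanned and a split vertex $v$ has $b$ free neighbours. The expected number of children that $v$ gains in this step is $b/N$. This is also the probability that one of those $b$ neighbours is scanned. That event leaves $v$ clustered in every run containing it, so it happens at most once while $v$ is split.

Summing over steps, $v$ has at most one child in expectation, conditional on the history up to the moment it becomes split. Thus each generation has expected size at most one.

Along a line of descent from $z$, the vertices that have children are scanned in order and are pivots in the two runs alternately. After dropping the last of them if necessary, they form a dependency path in the run with $z$. So, with probability at least $1-1/n$, there are $O(\log n)$ generations. The remaining event contributes at most one to the expectation. ∎

### 4.5 Data modification

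A cluster may have fewer than $k$ records. Letting every cluster borrow records would cost about $k$ changes whenever a singleton cluster appears. We therefore merge most small clusters into others.

Mark each record independently with probability $q=(\ln k)/k$. There are three cases for a pivot $v$.

**Case 1** (Marked case) If $C(v)$ contains a marked record, then $v$ is *open*.

**Case 2** (Merging case) If $C(v)$ has no marked record but $B(v)$ has one, then $v$ is *routed through* the marked record $y\in B(v)$ of least identifier. The pivot $v(y)$ is open by Case 1.

**Case 3** (Isolated case) If neither set contains a marked record, then $v$ is *open*.

An open pivot will borrow $k$ records. To keep this cheap, it borrows them around a nearby record of typical radius.

Let $\sigma$ be a second, independent random order. For each pivot $v$, let $y$ be the $\sigma$-first record of $W(v)=B(v)\cup C(v)$. Define the *anchor*

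$$a(v)=\begin{cases}y&\text{if }y\notin C(v)\text{ and }\rho(y)\le\rho(v),\\ v&\text{otherwise.}\end{cases}$$

The *core* of an open pivot $v$ consists of the $k$ records of $B(a(v))$ with least identifiers. Since $a(v)\in B(v)$ and $\rho(a(v))\le\rho(v)$, inequality (1) gives $B(a(v))\subseteq E(v)$. Hence the cores are disjoint.

Assign each record $x$ to an anchor by the first rule that applies.

1. If $x$ lies in the core of $v$, assign it to $a(v)$.
2. If $v(x)$ is open, assign it to $a(v(x))$.
3. If $v(x)$ is routed through $y$, assign it to $a(v(y))$.

Finally, publish the $40\epsilon$-projection of each record towards the original vector of its anchor.

The seed consists of $\theta$ and, for each identifier, a mark and two independent continuous ranks that determine $\pi$ and $\sigma$. The scheme uses $O(n^2(d+\log\Delta))$ operations.

We record two estimates. Let $F(y)$ be the size of the cluster routed through $y$, or zero if there is none. There is at most one such cluster, because the balls of pivots are disjoint. Routing a cluster of size $u$ through $y$ requires $y$ to be marked and the cluster to be unmarked. Since $uq(1-q)^u\le1$, averaging over the marks alone gives

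$$\mathbb E F(y)\le1.\tag{3}$$

Since $|B(v)|\ge k$, averaging over the marks also gives

$$\Pr[v\text{ is open}]\le q|C(v)|+(1-q)^k\le q|C(v)|+1/k.\tag{4}$$

**Theorem 3 (Correctness and distortion)** *The published table is always partitioned into groups of at least $k$ pairwise $80\epsilon$-proximate records. Suppose $|T|\ge K$, and let $c(x)$ be the distortion of $x$. Then, for every $1\le p<\infty$,*

$$\mathbb E\sum_xc(x)^p\le12\mu\cdot80^p\,\mathrm{OPT}_p.$$

*Moreover, $\max_xc(x)\le80\,\mathrm{OPT}_\infty$ for every seed.*

*Proof* Group the records by anchor. Each group contains a core, and its published vectors are $40\epsilon$-proximate to a common vector. This proves the first statement.

By (1) and the monotonicity of $\delta_a$ in $a$, the distortion under the three rules is bounded as follows.

1. Under rule 1, $c(x)\le\rho(a(v))$.
2. Under rule 2, the path $x,v(x),a(v(x))$ uses tolerance $16\epsilon+4\epsilon$. It gives $c(x)\le2\rho(x)+3\rho(v(x))$.
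3. Under rule 3, the path $x,v(x),y,v(y),a(v(y))$ uses tolerance $16\epsilon+4\epsilon+16\epsilon+4\epsilon$. It gives $c(x)\le2\rho(x)+3\rho(v(x))+2\rho(y)+3\rho(v(y))$.

In each case, $c(x)$ is at most ten times the largest radius appearing. Lemma 3 with $t=\mathrm{OPT}_\infty$ shows that all radii are at most $8\,\mathrm{OPT}_\infty$. This proves the last statement.

For finite $p$, the same bounds give

$$10^{-p}\sum_xc(x)^p\le\sum_x(1+F(x))\bigl(\rho(x)^p+\rho(v(x))^p\bigr)+\sum_{v\text{ pivot}}k\,\rho(a(v))^p.$$

Fix $\theta$ and put $R=\sum_x\rho(x)^p$. Lemma 4(a) gives $\mathbb E\sum_x\rho(v(x))^p=R$. By (3), the first sum on the right has expectation at most $4R$.

Since $|W(v)|\ge k$, averaging over $\sigma$ gives

$$\mathbb E_\sigma\bigl[k\,\rho(a(v))^p\bigr]\le|C(v)|\rho(v)^p+\sum_{y\in B(v)}\rho(y)^p.$$

The balls of pivots are disjoint, so the second sum has expectation at most $2R$.

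Finally, apply Lemma 3 to an optimal modification and integrate against $pt^{p-1}\,dt$. This gives $R\le2\mu\,8^p\,\mathrm{OPT}_p$, and the bound follows. ∎

## 5 Bounding the domino effect

Sections 4.4 and 4.5 can be applied to any table with prescribed radii, provided that every ball has at least $k$ records. Call such an input *valid*. We first analyse one change to a valid input, and then combine this with Lemma 2.

### 5.1 One elementary change

**Lemma 5** *Suppose two valid inputs with at most $n$ records differ only by the deletion of a record $z$, or only in the radius of $z$. With the same orders and marks, the expected number of records assigned to different anchors is $O(\log k\log n)$.*

*Proof* Use primes for the second input, which is the smaller one in the case of a deletion. The two conflict graphs agree outside $z$.

Let $X$ consist of $z$ and all records whose pivots in $H$, $H'$ and $H-z$ are not all the same. Lemma 4(b), applied at most twice, gives $\mathbb E|X|=O(\log n)$. We fix $\pi$ and show that the expected number of changes is $O(|X|\log k)$.

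Call $v$ *common* if $v\ne z$ and it is a pivot in both runs. The cluster of every other pivot, in either run, is contained in $X$. For common $v$, put

$$U(v)=C(v)\setminus X,\qquad D(v)=\bigl(C(v)\,\triangle\,C'(v)\bigr)\cup\bigl(\{z\}\cap E(v)\bigr).$$

The sets $U(v)$ partition the records outside $X$. Also $U(v)\subseteq C'(v)$ and $D(v)\subseteq X$. Since regions are disjoint,

$$\sum_{v\text{ common}}|D(v)|\le2|X|+1\le3|X|.\tag{5}$$

For any record other than $z$, the balls in the two inputs can differ only in $z$. We now define two events for a common pivot $v$.

- Let $M_v$ be the event that $D(v)$ contains a marked record. Then $\Pr[M_v]\le q|D(v)|$. If $M_v$ fails, the marked records of the cluster and of the ball are the same in both runs. So $v$ is open in both, or is routed through the same record in both.
- Let $A_v$ be the event that the $\sigma$-first record of $W(v)\cup W'(v)$ lies in $D(v)$. Then
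$$\Pr[A_v]\le\frac{|D(v)|}{\max(k,|U(v)|)}.\tag{6}$$
If $A_v$ fails, that first record either lies in both clusters, or lies in neither cluster, belongs to both balls and is not $z$. In both cases $a(v)=a'(v)\ne z$.

We count the changed records in three parts.

*Records in a core in at least one run.* By (4), a pivot that is not common contributes at most $(kq+1)|C(v)|$ core records in expectation. Over both runs, these total at most $2(kq+1)|X|$.

A common pivot contributes at most $2k$ changes if $M_v$ or $A_v$ occurs. If neither occurs, it has the same status and anchor in both runs. Its cores then differ in at most two records, and only if $z\in E(v)$. By (6), its expected contribution is at most $(2kq+4)|D(v)|$.

By (5) and $kq=\ln k$, this part is $O(|X|\log k)$.

*Other records whose pivot or route changes.* At most $|X|$ records lie in $X$. For common $v$, the status or route can differ only if $M_v$ occurs and $U(v)$ is unmarked. These events are independent, because $U(v)$ and $D(v)$ are disjoint. The expected number of affected records of $U(v)$ is therefore at most

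$$|U(v)|(1-q)^{|U(v)|}\,q|D(v)|\le|D(v)|.$$

By (5), this part is at most $4|X|$.

*The remaining records.* These lie outside $X$ and outside all cores, and their pivots have the same status and route in both runs. Let

$$Y=X\cup\bigcup_{v\text{ common},\ A_v\text{ occurs}}U(v).$$

By (5) and (6), $\mathbb E|Y|\le4|X|$. Every record outside $Y$ has the same pivot in both runs, and that pivot has the same anchor.

Thus a remaining record changes its anchor only if it lies in $Y$, or its cluster is routed through a record of $Y$. There are at most $\sum_{y\in Y}(1+F(y))$ such records. The set $Y$ does not depend on the marks, so by (3) this part is at most $8|X|$ in expectation.

Adding the three parts and averaging over $\pi$ proves the lemma. ∎

### 5.2 One participant

**Theorem 4 (Domino number)** *The scheme of Section 4 satisfies*

$$\mathcal D(n)=O(\mu\log k\,\log n\,\log(rd)).$$

*Proof* Fix $\theta$, and let $\rho$ and $\rho'$ be the radii computed on $T$ and $T-z$. Starting from $T$, replace $\rho(x)$ by $\rho'(x)$ for one record $x\ne z$ at a time, skipping equal radii. Then delete $z$.

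Every intermediate input is valid. Indeed, each old radius covers $k$ records of $T$, and each new radius covers $k$ records of $T-z$.

This sequence of inputs is independent of the orders and marks, so Lemma 5 applies to each step. By Lemma 2, the expected number of steps is $O(\mu\log(rd))$. A record that keeps its anchor keeps its published vector, and the theorem follows. ∎

**Corollary 1** *Let the records lie in any metric space, and suppose that all nonzero distances between input records lie in a fixed interval $[1,\Delta]$. Measure distortion by distance, and take $\epsilon=0$. Then the scheme publishes groups of at least $k$ identical records and satisfies the distortion bounds of Theorem 3. Its domino number is $O(\mu\log k\log n\log\Delta)$.*

*Proof* For $\epsilon=0$ only $\delta_0$ occurs, and we take it to be the metric. Inequality (1) is the triangle inequality, and projection replaces a record by its anchor. The range of distances ensures that the top level covers the table and that the level used in Lemma 3 exists. No other property of ratings was used. ∎

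With the Euclidean metric and $p=2$, this covers the sum-of-squares objective of microaggregation.

## 6 Conclusion and future work

The domino effect described in [18] is unavoidable in high dimension. For fixed $k$ and $K$, every constant-factor scheme with tolerance below $2\epsilon$ must sometimes change a linear number of records. A constant relaxation of both tolerance and group size reduces the expected number to polylogarithmic, while keeping the distortion within a constant factor. For $K\le2k$ and $80\epsilon<r$, our dependence on the slack in group size is optimal up to logarithmic factors.

Several questions remain open. Firstly, the least tolerance factor that permits these guarantees lies between 2 and 80. A value near 2 would make the result useful for five-star scales with positive $\epsilon$. Secondly, we do not know whether any of the logarithmic factors is necessary. Thirdly, for $K=k$ our ratio for total distortion is $O(k)$, and it would be valuable to obtain a constant ratio with $\tilde O(k)$ changes. Finally, few changes between releases do not by themselves prevent inferences from comparing them, so it is natural to combine this scheme with protections for sensitive ratings.
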